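\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem*{thmA}{Theorem A}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bK}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bU}{\mathbf{U}}\newcommand{\bV}{\mathbf{V}}
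\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bx}{\mathbf{x}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bO}{\mathbf{0}}
\newcommand{\Sig}{\mathbf{\Sigma}}\newcommand{\Gam}{\mathbf{\Gamma}}\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\tA}{\widetilde{\mathbf{A}}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\res}{res}\DeclareMathOperator{\maxroot}{maxroot}
\DeclareMathOperator{\adj}{adj}\DeclareMathOperator{\Ran}{Ran}\DeclareMathOperator{\dist}{dist}

\title{Optimal Spectral Norm Bounds and a Near-Optimal Algorithm for Generalized Column and Row Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

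\begin{abstract}
The Generalized Column and Row Subset Selection (GCRSS) problem asks for $k$ columns of a matrix $\bB$ and $r$ rows of a matrix $\bC$ that leave a small residual $(\bI-\bB_{:,S}\bB_{:,S}^\dagger)\bA(\bI-\bC_{R,:}^\dagger\bC_{R,:})$ of a target $\bA$. Cai, Xu and Xu bounded the squared spectral norm of this residual by the largest root of an expected characteristic polynomial, and they estimated that root in two special cases. We improve their results in two directions.
First, we give an explicit bound for arbitrary $\bA,\bB,\bC$, expressed by two trace inequalities. We prove that it is asymptotically optimal among all bounds that depend only on $\bA$, $\bB\bB^\T$ and $\bC^\T\bC$, as the largest root does.
Second, we go past this limit by using the individual columns and rows. A deterministic polynomial time algorithm keeps the largest root guarantee and also comes within a factor $1+\varepsilon$, plus $\delta\|\bA\|_2$, of every selection that is smaller by a factor $O(\varphi^{-1}(\varepsilon^{-1}+\log\delta^{-1}))$. Here $\varphi$ is a restricted eigenvalue of the sources. On an explicit family of inputs its error is exponentially small in $k$, while that of the earlier algorithm stays above a constant.
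For generalized column subset selection, our bound replaces the known rate $\alpha+O(\delta_k^{1/4})$ by $\alpha+O(\delta_k^{1/2})$. For submatrix selection, it lowers the known bound and covers all rectangular shapes. Both of these bounds have optimal constants.
\end{abstract}

{\small\textbf{Mathematics Subject Classification:} 15A60, 15B52, 90C27}

\section{Introduction}

A large data matrix is often summarized by a few vectors taken from a prescribed collection, such as measured features or the atoms of a dictionary. Such a summary keeps the meaning of the original vectors, which singular vectors do not. When the column space and the row space are both summarized in this way, one is led to the generalized column and row subset selection problem. Cai, Xu and Xu \cite{CXX} analyzed its spectral norm version by the method of interlacing polynomials. In this paper we determine how much that method gives, show that no bound based on the same information is asymptotically better, and obtain a stronger guarantee from additional information.

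\subsection{Generalized Column and Row Subset Selection}

Let $[n]=\{1,\ldots,n\}$. The symbols $\bB_{:,S}$, $\bC_{R,:}$ and $\bA_{S,R}$ denote submatrices, and $\dagger$ denotes the Moore--Penrose pseudoinverse. Throughout the paper $\bA\in\R^{n\times d}$ is the target, and $\bB\in\R^{n\times d_B}$ and $\bC\in\R^{n_C\times d}$ are the sources. For $S\subset[d_B]$ and $R\subset[n_C]$ put
\[
\bQ_S:=\bI_n-\bB_{:,S}\bB_{:,S}^\dagger,\qquad \bP_R:=\bI_d-\bC_{R,:}^\dagger\bC_{R,:},\qquad \res(S,R):=\|\bQ_S\bA\bP_R\|_2,
\]
where $\bQ_\emptyset=\bI_n$ and $\bP_\emptyset=\bI_d$.

\begin{problem}[GCRSS]\label{pr}
Given integers $0\le k\le\rank(\bB)$ and $0\le r\le\rank(\bC)$, minimize $\res(S,R)$ subject to $|S|=k$ and $|R|=r$.
\end{problem}

Two cases have their own literature. For $r=0$ one minimizes $\|\bQ_S\bA\|_2$. This is \emph{generalized column subset selection} (GCSS), and it is classical column subset selection if also $\bB=\bA$. For $\bB=\bI_n$ and $\bC=\bI_d$ one has $\res(S,R)=\|\bA_{S^C,R^C}\|_2$. This is \emph{submatrix selection}.

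\subsection{Contributions}

The expected polynomial of \cite{CXX} is
\[
P_{k,r}(x;\bA,\bB,\bC):=\sum_{|S|=k}\sum_{|R|=r}\det[\bB_{:,S}^\T\bB_{:,S}]\cdot\det[\bC_{R,:}\bC_{R,:}^\T]\cdot\det[x\bI_d-\bP_R\bA^\T\bQ_S\bA\bP_R].
\]
Its roots are real and nonnegative. The following is the main result of that paper.

\begin{thmA}[{\cite[Theorems 1.1 and 1.2]{CXX}}]
For $0\le k\le\rank(\bB)$ and $0\le r\le\rank(\bC)$, there are subsets $\widehat S,\widehat R$ of sizes $k,r$ with
\[
\res(\widehat S,\widehat R)^2\le\maxroot P_{k,r}(x;\bA,\bB,\bC).
\]
A deterministic algorithm attains this bound up to an additive error $\eta\|\bA\|_2^2$, in time polynomial in the dimensions and in $\log(1/\eta)$.
\end{thmA}

The root was estimated in \cite{CXX} only for $r=0$, under a restrictive hypothesis, and for $\bB=\bC=\bI_d$ with $k=r$. This leaves three questions. What is its value in general? Can a smaller bound be derived from the same data? Can an efficient selection be compared with the true optimum? To answer the first two, we introduce the following quantity.

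\begin{definition}\label{def}
Let $\nu:=n+d$, and define the $\nu\times\nu$ matrices
\[
\tA:=\begin{pmatrix}\bO&\bA\\ \bA^\T&\bO\end{pmatrix},\qquad
\Sig:=\begin{pmatrix}\bB\bB^\T&\bO\\ \bO&\bO\end{pmatrix},\qquad
\Gam:=\begin{pmatrix}\bO&\bO\\ \bO&\bC^\T\bC\end{pmatrix},
\]
and $\bH(s,y,z):=s\bI_\nu-\tA+y\Sig+z\Gam$. For real $\kappa,\rho\ge0$, let $\Lambda_{\kappa,\rho}=\Lambda_{\kappa,\rho}(\bA,\bB,\bC)$ be the infimum of all $s>0$ for which there are $y,z\ge0$ such that $\bH=\bH(s,y,z)$ satisfies
\begin{equation}\label{cert}
\bH\succ\bO,\qquad \Tr[y\Sig\bH^{-1}]\le\kappa,\qquad \Tr[z\Gam\bH^{-1}]\le\rho.
\end{equation}
\end{definition}

Any one triple $(s,y,z)$ satisfying \eqref{cert} certifies that $\Lambda_{\kappa,\rho}\le s$. The choice $y=z=0$ shows that $\Lambda_{\kappa,\rho}\le\|\bA\|_2$. We write $t_+:=\max\{t,0\}$. Our first main result is the following.

\begin{theorem}\label{th1}
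Let $\bA,\bB,\bC$ be arbitrary.
\begin{enumerate}
\item[\rm(i)] For integers $0\le k\le\rank(\bB)$ and $0\le r\le\rank(\bC)$, there are subsets $\widehat S,\widehat R$ of sizes $k,r$ with
\[
\res(\widehat S,\widehat R)^2\le\maxroot P_{k,r}(x;\bA,\bB,\bC)\le\min\big\{\Lambda_{k+1,(r-1)_+}^2,\ \Lambda_{(k-1)_+,r+1}^2\big\}.
\]
\item[\rm(ii)] Let $\kappa\in\{0\}\cup(0,\rank(\bB))$ and $\rho\in\{0\}\cup(0,\rank(\bC))$. Let $\mathcal E_N$ be the supremum of the optimal value of Problem \ref{pr} with target $\bA\otimes\bI_N$ and sizes $\lfloor\kappa N\rfloor,\lfloor\rho N\rfloor$, taken over all sources $\bB_N,\bC_N$ with
\[
\bB_N\bB_N^\T=\bB\bB^\T\otimes\bI_N\quad\text{and}\quad\bC_N^\T\bC_N=\bC^\T\bC\otimes\bI_N.
\]
Then
\[
\lim_{N\to\infty}\mathcal E_N=\Lambda_{\kappa,\rho}(\bA,\bB,\bC).
\]
The limit is the same if $\bB_N$ is required to have $N\rank(\bB)$ columns and $\bC_N$ to have $N\rank(\bC)$ rows.
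\end{enumerate}
\end{theorem}

Part (i) evaluates the root in Theorem A. It does not lower the root, but it improves both explicit estimates of \cite{CXX}, as Theorems \ref{th3} and \ref{th4} show. The polynomial $P_{k,r}$ depends only on $\bA$, $\bB\bB^\T$ and $\bC^\T\bC$ (Proposition \ref{coef}). Part (ii) identifies the exact asymptotic worst case for these data. To beat Theorem A in this regime, one must therefore use the individual columns and rows.

Our second main result does so. Let $\overline\bB$ be $\bB$ with its nonzero columns scaled to unit length. For $J\subset[d_B]$, let $\varphi_B(J)$ be the minimum of $1$ and the positive eigenvalues of $\overline\bB_{:,J}\overline\bB_{:,J}^\T$, and let $\varphi_B^{(t)}:=\min_{|J|\le t}\varphi_B(J)$. Define $\overline\bC$, $\varphi_C(J)$ and $\varphi_C^{(t)}$ in the same way from the rows of $\bC$. All these numbers equal $1$ for orthonormal sources.

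\begin{theorem}\label{th2}
Let $0\le k\le\rank(\bB)$, $0\le r\le\rank(\bC)$ and $0<\eta<1$. Algorithm \ref{alg} is deterministic and runs in time polynomial in the dimensions and in $\log(1/\eta)$. It outputs subsets $\widehat S,\widehat R$ of sizes $k,r$ with
\begin{equation}\label{keep}
\res(\widehat S,\widehat R)^2\le\maxroot P_{k,r}(x;\bA,\bB,\bC)+\eta\|\bA\|_2^2.
\end{equation}
Moreover, for every pair $(S_*,R_*)\ne(\emptyset,\emptyset)$, the same output satisfies
\begin{align}
\res(\widehat S,\widehat R)&\le(1+216h)\res(S_*,R_*)+2e^{-1/(90h)}\|\bA\|_2,\label{rel}\\
\res(\widehat S,\widehat R)&\le\res(S_*,R_*)+5\sqrt{h_0}\,\|\bA\|_2,\label{add}
\end{align}
where
\[
h:=\max\Big\{\frac{|S_*|}{(k+1)\varphi_B^{(2k)}},\frac{|R_*|}{(r+1)\varphi_C^{(2r)}}\Big\},\qquad
h_0:=\max\Big\{\frac{|S_*|}{(k+1)\varphi_B(S_*)},\frac{|R_*|}{(r+1)\varphi_C(R_*)}\Big\}.
\]
\end{theorem}

If $1/h\ge216/\varepsilon+90\log(2/\delta)$, then \eqref{rel} gives $\res(\widehat S,\widehat R)\le(1+\varepsilon)\res(S_*,R_*)+\delta\|\bA\|_2$. This condition contains no dimensional factor. The bound \eqref{add} involves only the conditioning of the competing pair, so it is useful for arbitrary sources. We have not tried to optimize the numerical constants.

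\begin{remark}\label{example}
The gain over Theorem A can be exponential. Index $\R^{m+1}$ by $\{0,\ldots,m\}$, let $\bu=m^{-1/2}(\be_1+\cdots+\be_m)$, and take
\[
\bA=\bu\be_0^\T+\tfrac12\be_0\bu^\T,\qquad\bB=\bC=\bI_{m+1},\qquad 1\le k=r\le m/2.
\]
Then $\|\bA\|_2=1$ and $\res(\{0\},\{0\})=0$, so \eqref{rel} gives a residual of at most $2e^{-(k+1)/90}$. In contrast, $\maxroot P_{k,k}\ge1/8$, and the algorithm of \cite{CXX}, run with exact comparisons of roots, returns a pair whose squared residual is at least $1/8$. See Appendix \ref{app}.
\end{remark}

\begin{remark}
Some oversampling is needed for a relative error guarantee, unless $\mathrm P=\mathrm{NP}$. For identity sources and a zero-one matrix $\bA$, deciding whether Problem \ref{pr} has value zero contains the balanced complete bipartite subgraph problem, which is NP-complete \cite{GJ}.
\end{remark}

We next specialize Theorem \ref{th1} to the two cases considered in \cite{CXX}.

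\subsubsection{Generalized Column Subset Selection}

Let $m=\rank(\bB)$, and write $\bB\bB^\T=\bU\diag(b_1,\ldots,b_m)\bU^\T$ with $\bU^\T\bU=\bI_m$ and $b_1\ge\cdots\ge b_m>0$. Assume that $\bU^\T\bA\neq\bO$. The parameters used in \cite{CXX} are
\[
\alpha:=\max_{i\in[m]}\frac{(\bU^\T\bA\bA^\T\bU)_{ii}}{\|\bU^\T\bA\|_2^2}\qquad\text{and}\qquad
\delta_k:=\frac{e_k(b_1,\ldots,b_{m-1})}{e_k(b_1,\ldots,b_m)},
\]
where $e_k$ is the $k$-th elementary symmetric polynomial. Put $\varepsilon_\alpha(t):=\big(\sqrt{\alpha t}+\sqrt{(1-\alpha)(1-t)}\big)^2$.

\begin{theorem}\label{th3}
Let $k\in[m-1]$.
\begin{enumerate}
\item[\rm(i)] If $\lambda>0$ satisfies $d_\lambda:=\sum_i b_i/(b_i+\lambda)<k+1$, then some $k$-subset $\widehat S$ satisfies
\begin{equation}\label{ridge}
\|\bQ_{\widehat S}\bA\|_2^2\le\lambda\|\bA^\T(\bB\bB^\T+\lambda\bI_n)^{-1}\bA\|_2+\frac{\lambda\|\bB^\T(\bB\bB^\T+\lambda\bI_n)^{-1}\bA\|_{\rm F}^2}{k+1-d_\lambda}.
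\end{equation}
\item[\rm(ii)] If $\delta_k\le1-\alpha$, then some $k$-subset $\widehat S$ satisfies
\begin{equation}\label{gcss}
\|\bQ_{\widehat S}\bA\|_2^2\le\|\bA-\bB\bB^\dagger\bA\|_2^2+\varepsilon_\alpha(1-\delta_k)\cdot\|\bB\bB^\dagger\bA\|_2^2.
\end{equation}
The factor $\varepsilon_\alpha(1-\delta_k)$ cannot be replaced by a continuous function of $(\alpha,\delta_k)$ that is smaller at some point with $\alpha,\delta_k>0$ and $\alpha+\delta_k\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1.3 of \cite{CXX} gives \eqref{gcss} with the factor $\varepsilon_\alpha((1-\sqrt{\delta_k})^2)$, under the stronger hypothesis $\delta_k\le(1-\sqrt\alpha)^2$. The function $\varepsilon_\alpha$ decreases strictly on $[\alpha,1]$, so our factor is strictly smaller whenever theirs applies. Ours is at most $\alpha+2\sqrt{\delta_k}$, compared with their estimate $\alpha+4\delta_k^{1/4}$. Part (i) has no hypothesis on $\alpha$, and so it also covers $\bB=\bA$, which their theorem excludes.
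\end{remark}

\subsubsection{Submatrix Selection}

In the next theorem $k$ and $r$ count the rows and columns that are kept.

\begin{theorem}\label{th4}
Let $\bA\in\R^{n\times d}$ satisfy $\|\bA\|_2\le1$, and let $f:=\|\bA\|_{\rm F}^2>0$. For all $k\in[n]$ and $r\in[d]$, there is a $k\times r$ submatrix with
\begin{equation}\label{sub}
\|\bA_{\widehat S,\widehat R}\|_2^2\le\inf_{t>0}\frac{(k+t)(r+t)(f+t)}{t\,(n+t)(d+t)}.
\end{equation}
Conversely, fix $n,d,k,r$ and an integer $1\le f\le\min\{n,d\}$. There are $nN\times dN$ matrices of spectral norm $1$ and squared Frobenius norm $fN$ in which every $kN\times rN$ submatrix has squared norm at least the right-hand side of \eqref{sub} minus $o(1)$, as $N\to\infty$.
\end{theorem}

\begin{remark}\label{compare}
For $n=d$, $k=r=pd$ and $f=\beta d$, Theorem 1.4 of \cite{CXX} bounds the norm by $(1-\beta)p+2\sqrt{p(1-p)\beta}$ when $p<1/(1+\beta)$. We check in Section \ref{sec:sub} that our bound on the norm is never larger, and that it is strictly smaller for $0<\beta<1$. It is also below $1$ on the larger range $p<1-\beta/2$.
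\end{remark}

\subsection{Related Work}

\subsubsection{Generalized Column Subset Selection}

In the Frobenius norm, Farahat, Ghodsi and Kamel \cite{FGK} proposed a greedy method for GCSS. Altschuler et al.\ \cite{ABF} compared it with the best subset, with an additive error and with oversampling governed by the conditioning of that subset. For a single target vector, guarantees in terms of conditioning or restricted eigenvalues go back to Natarajan \cite{Nat} and to Das and Kempe \cite{DK}. These analyses use an exact formula for the decrease of the error when a column is added, and the spectral norm has no such formula. The bounds \eqref{rel} and \eqref{add} are two-sided spectral norm counterparts of their results.

Most spectral norm results concern $\bB=\bA$; see \cite{BDM,CXX24} and the recent effective dimension bound of Epperly \cite{Epp}. For a general source, the best reconstruction bound that we know of is \cite[Theorem 1.3]{CXX}, which rests on a multivariate barrier estimate of Ravichandran \cite{Rav17}.

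\subsubsection{Submatrix Selection}

Rudelson and Vershynin \cite{RV} estimated the norms of random submatrices. Ravichandran \cite[Theorem 1.7]{Rav16} treated principal submatrices of positive contractions. His result contains \eqref{gcss} for $\bB=\bI_n$, and Theorem \ref{th3} shows that the same function is valid for every source. The two-sided bound of \cite{CXX} uses an inequality of Marcus, Spielman and Srivastava \cite{MSS22} for the Laguerre derivative.

On the algorithmic side, Tropp \cite{Tro} selected columns by minimizing an extreme eigenvalue over diagonal weights, and our convex program follows this idea. When coordinates of a symmetric matrix are deleted, spectral filtering gives a constant factor bicriteria guarantee; see Ivkov and Schramm \cite[Section 3.1]{IS}. Theorem \ref{th2} applies to nonorthogonal and overcomplete sources as well.

\subsubsection{Root Bounds and Free Probability}

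The barrier method comes from \cite{BSS,MSS15}. Its form for repeated differentiation in one variable appears in \cite{MSS22,Rav16}, and this is the only root estimate needed for the case $r=0$ of Theorem \ref{th1}(i). The two-sided case needs more, since the sharp univariate bounds do not extend to general stable polynomials in several variables \cite{LR}. (See \cite{CL} for a recent multivariate estimate in a different selection problem.) We eliminate one variable through a matrix inequality, Proposition \ref{elim}. For positive definite matrices that inequality amounts to Darroch's rule for the mode of a sum of Bernoulli variables \cite{Dar}, and it is related to the comparison of volume sampling with determinantal sampling of random size in \cite{DKM}. We need it for indefinite matrices.

Equality in \eqref{cert} gives a two-block form of the subordination equations for free compression \cite{NS,Voi}. The lower bound uses Schwinger--Dyson equations on the orthogonal group, a standard tool for matrix integrals \cite{CGM}. We derive them directly on an event of exponentially small probability, and we use no theorem of free probability.

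\section{Preliminaries}

\subsection{Notations}

The symbols $\preceq$ and $\prec$ refer to the Loewner order, and $\adj$ denotes the adjugate. We write $[y^kz^r]F$ for the coefficient of $y^kz^r$ in $F$. For a univariate polynomial $f$ we put $\Phi_f:=f'/f$. Running times count arithmetic operations on real numbers, and a symmetric eigendecomposition is treated as a polynomial time primitive.

\subsection{Linear Algebra}

Let $V_{S,R}:=\Ran(\bQ_S)\oplus\Ran(\bP_R)\subset\R^\nu$. Then
\begin{equation}\label{var}
\res(S,R)=\max\{\bx^\T\tA\bx:\ \bx\in V_{S,R},\ \|\bx\|\le1\}.
\end{equation}
In particular, enlarging $S$ or $R$ never increases the residual.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[\rm(i)] If $s>\Lambda_{\kappa,\rho}$, then there are $y,z\ge0$ and $\theta\in(0,1)$ such that \eqref{cert} holds with $\theta\kappa,\theta\rho$ in place of $\kappa,\rho$.
\item[\rm(ii)] $\Lambda_{\kappa,0}(\bA,\bB,\bO)^2$ is the infimum of all $x>0$ for which there is $y\ge0$ with
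\begin{equation}\label{one}
\bK:=x\bI_n+y\bB\bB^\T-\bA\bA^\T\succ\bO\quad\text{and}\quad\Tr[y\bB\bB^\T\bK^{-1}]\le\kappa.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let \eqref{cert} hold at $(s_1,y,z)$ with $s_1<s$. Then $\bH(s,y,z)=\bH(s_1,y,z)+(s-s_1)\bI\succeq\theta^{-1}\bH(s_1,y,z)$ for some $\theta\in(0,1)$. Now take inverses.

(ii) The Schur complement of the lower right block of $\bH(s,y/s,z)$ is $\bK/s$ with $x=s^2$. Hence $\bH\succ\bO$ if and only if $\bK\succ\bO$, and then the upper left block of $\bH^{-1}$ is $s\bK^{-1}$.
\end{proof}

\subsection{Real Stability and the Barrier Function}

A real polynomial is \emph{real stable} if it has no zero with all coordinates in the open upper half-plane. In one variable this means that all roots are real.

\begin{lemma}[{\cite[Proposition 2.4]{BB}, \cite[Lemma 2.4]{Wag}}]\label{stable}
If $\bM$ is symmetric and $\bM_1,\ldots,\bM_l\succeq\bO$, then $\det[\bM+\sum_iz_i\bM_i]$ is real stable or zero. The class of polynomials that are real stable or zero is closed under partial differentiation and under substitution of a real number for a variable. In particular, it is closed under taking the coefficient of a power of one variable.
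\end{lemma}

The next lemma translates the barrier estimate of \cite[Proposition 3.1]{Rav16} into statements about coefficients. We include the proof of that estimate.

\begin{lemma}\label{barrier}
Let $f(t)=\sum_jc_jt^j$ be real-rooted of degree $l$ with $c_l>0$. Let $t_0\ge0$ exceed all its roots, and put $\tau:=t_0\Phi_f(t_0)$.
\begin{enumerate}
\item[\rm(i)] If $0\le k\le l$ and $\tau<k+1$, then $c_k>0$.
\item[\rm(ii)] If $1\le k\le l+1$ and $\tau\le k-1$, then $c_{k-1}>t_0c_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The cases $k=l$ of (i) and $k=l+1$ of (ii) are clear, and we exclude them. Then $l\ge1$ and $\phi:=\Phi_f(t_0)>0$. Put $t_j:=t_0-j/\phi$. We claim that
\begin{equation}\label{step}
t_j>\maxroot f^{(j)}\quad\text{and}\quad\Phi_{f^{(j)}}(t_j)\le\phi\qquad(0\le j\le l-1).
\end{equation}
Suppose this holds for some $j\le l-2$, and let $g=f^{(j)}$. Since $g$ has at least two roots, $\phi>1/(t_j-\maxroot g)$. Hence $t_{j+1}>\maxroot g\ge\maxroot g'$. Above the roots of $g$, the function $u=1/\Phi_g$ is a multiple of a harmonic mean of positive affine functions, so it is concave. Thus $1/\phi\le u(t_j)\le u(t_{j+1})+u'(t_{j+1})/\phi$. Since $\Phi_{g'}=(1-u')/u$, this gives $\Phi_{g'}(t_{j+1})\le\phi$, and \eqref{step} follows by induction.

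(i) By \eqref{step}, $\maxroot f^{(k)}\le t_k-1/\phi=(\tau-k-1)/\phi<0$. Hence $f^{(k)}(0)>0$.

(ii) Here $t_{k-1}\le0$. So $c_{k-1}>0$ and $kc_k/c_{k-1}=\Phi_{f^{(k-1)}}(0)\le\phi$. Therefore $t_0c_k\le(\tau/k)c_{k-1}<c_{k-1}$.
\end{proof}

\section{Properties of the Expected Polynomial $P_{k,r}(x;\bA,\bB,\bC)$}

We start with a version of the determinantal formulas in \cite[Proposition 3.3]{CXX} that treats the two sources symmetrically.

\begin{prop}\label{coef}
For $s\ne0$ we have $[y^kz^r]\det\bH(s,y,z)=s^{n-d-k-r}P_{k,r}(s^2;\bA,\bB,\bC)$.
\end{prop}

\begin{proof}
For a symmetric matrix $\bM$ and vectors $\bv_i$, the polynomial $\det[\bM+\sum_it_i\bv_i\bv_i^\T]$ is multi-affine. Let $\bV_J$ have columns $\bv_i$, $i\in J$. The coefficient of $\prod_{i\in J}t_i$ is then $[t^{|J|}]\det[\bM+t\bV_J\bV_J^\T]$. In an orthonormal basis adapted to $\Ran(\bV_J)$, one sees that this equals $\det[\bV_J^\T\bV_J]$ times the determinant of the compression of $\bM$ to $\Ran(\bV_J)^\perp$. Both expressions vanish if the columns of $\bV_J$ are dependent.

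Take $\bM=s\bI-\tA$, and let the $\bv_i$ be the columns of $\diag(\bB,\bC^\T)$. If $\bB_{:,S}$ and $\bC_{R,:}$ have ranks $k$ and $r$, then the compression of $\bM$ to $V_{S,R}$ has determinant
\[
s^{-k-r}\det\begin{bmatrix}s\bI_n&-\bQ_S\bA\bP_R\\-\bP_R\bA^\T\bQ_S&s\bI_d\end{bmatrix}=s^{n-d-k-r}\det[s^2\bI_d-\bP_R\bA^\T\bQ_S\bA\bP_R].
\]
Summing over $|S|=k$ and $|R|=r$ proves the formula.
\end{proof}

The next proposition is the key to the upper bound. It shows that extracting a coefficient in one variable does not increase the barrier function in any positive semidefinite direction. The matrix $\bM$ may be indefinite.

\begin{prop}\label{elim}
Let $\bM,\bW\in\R^{\nu\times\nu}$ be symmetric with $\bW\succ\bO$, and let $0\le r\le\nu$. Suppose that $z_0\ge0$ satisfies
\[
\bM+z_0\bW\succ\bO\quad\text{and}\quad\Tr[z_0\bW(\bM+z_0\bW)^{-1}]\le(r-1)_+.
\]
Then $c:=[z^r]\det[\bM+z\bW]$ is positive, and
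\[
[z^r]\adj(\bM+z\bW)\preceq c\cdot(\bM+z_0\bW)^{-1}.
\]
\end{prop}

\begin{proof}
If $r=0$, then $z_0=0$ and equality holds. Let $r\ge1$ and $f(z):=\det[\bM+z\bW]$. Diagonalizing $\bW^{-1/2}\bM\bW^{-1/2}$ gives real numbers $\lambda_l<z_0$ and vectors $\bu_l$ such that
\[
f(z)=\det[\bW]\prod_{l=1}^\nu(z-\lambda_l),\qquad(\bM+z\bW)^{-1}=\sum_{l=1}^\nu\frac{\bu_l\bu_l^\T}{z-\lambda_l}.
\]
Thus $\adj(\bM+z\bW)=\sum_lf_l(z)\bu_l\bu_l^\T$, where $f_l(z):=f(z)/(z-\lambda_l)$. By hypothesis, $z_0\Phi_{f_l}(z_0)\le z_0\Phi_f(z_0)\le r-1$. Lemma \ref{barrier}(i) gives $c>0$. Lemma \ref{barrier}(ii), applied to $f_l$, gives
\[
c=[z^{r-1}]f_l-\lambda_l[z^r]f_l\ge(z_0-\lambda_l)\cdot[z^r]f_l.
\]
Multiply by $\bu_l\bu_l^\T/(z_0-\lambda_l)$ and sum over $l$.
\end{proof}

\section{The Optimal Bound for GCRSS: Proof of Theorem \ref{th1}}

\subsection{Estimation of the Largest Root of $P_{k,r}(x;\bA,\bB,\bC)$}

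\begin{proof}[Proof of Theorem \ref{th1}(i)]
The first inequality is Theorem A. The roles of $(y,\Sig,k)$ and $(z,\Gam,r)$ below can be exchanged, so it suffices to prove that $\maxroot P_{k,r}\le s_0^2$ for each $s_0>\Lambda_{k+1,(r-1)_+}$.

By Lemma \ref{basic}(i), there are $y_0,z_0\ge0$ such that $\bH(s_0,y_0,z_0)\succ\bO$, the first trace in \eqref{cert} is less than $k+1$, and the second trace is either less than $r-1$ or zero. If it is zero, then $z_0\Gam=\bO$ and we take $z_0=0$. For $\epsilon>0$, put $\Sig_\epsilon=\Sig+\epsilon\bI$ and $\Gam_\epsilon=\Gam+\epsilon\bI$, and let $\bH_\epsilon$ be the corresponding pencil. For all small $\epsilon$, continuity at $(s_0,y_0,z_0)$ and the monotonicity of the matrix inverse give
\begin{equation}\label{pert}
\Tr[y_0\Sig_\epsilon\bH_\epsilon(s,y_0,z_0)^{-1}]<k+1,\qquad\Tr[z_0\Gam_\epsilon\bH_\epsilon(s,y,z_0)^{-1}]\le(r-1)_+
\end{equation}
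for all $s\ge s_0$ and $y\ge y_0$.

Fix $s\ge s_0$, and let $g(y):=[z^r]\det\bH_\epsilon(s,y,z)$. This polynomial has degree $\nu-r\ge k$ and leading coefficient $[z^r]\det[\Sig_\epsilon+z\Gam_\epsilon]>0$. It is real-rooted by Lemma \ref{stable}. Apply Proposition \ref{elim} with $\bM=\bH_\epsilon(s,y,0)$ and $\bW=\Gam_\epsilon$. It gives $g(y)>0$ for all $y\ge y_0$, and
\[
g'(y_0)=\Tr\big[\Sig_\epsilon\cdot[z^r]\adj\bH_\epsilon(s,y_0,z)\big]\le g(y_0)\Tr[\Sig_\epsilon\bH_\epsilon(s,y_0,z_0)^{-1}].
\]
Thus $y_0$ exceeds the roots of $g$, and $y_0\Phi_g(y_0)<k+1$ by \eqref{pert}. Lemma \ref{barrier}(i) now shows that
\[
q_\epsilon(s):=[y^kz^r]\det\bH_\epsilon(s,y,z)>0\qquad\text{for all }s\ge s_0.
\]
By Lemma \ref{stable} the polynomial $q_\epsilon$ is real-rooted, so all its roots lie in $(-\infty,s_0)$. Its degree is at most $\nu-k-r$. As $\epsilon\to0$, Proposition \ref{coef} shows that it converges coefficientwise to $s^{n-d-k-r}P_{k,r}(s^2)$, which has degree exactly $\nu-k-r$. The roots therefore converge, and $P_{k,r}$ has no root above $s_0^2$.
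\end{proof}

\subsection{The Matching Lower Bound}

We rotate the sources at random. If every rotation admits a good pair of subsets, then one fixed pair is good with probability $e^{-O(N)}$. We show that this already forces \eqref{cert} to have a solution.

\begin{proof}[Proof of Theorem \ref{th1}(ii)]
Put $k_N=\lfloor\kappa N\rfloor$ and $r_N=\lfloor\rho N\rfloor$. If $s>\Lambda_{\kappa,\rho}$, take $y,z,\theta$ from Lemma \ref{basic}(i). Tensoring with $\bI_N$ multiplies both traces in \eqref{cert} by $N$. For large $N$ we have $\theta\kappa N\le k_N+1$ and $\theta\rho N\le(r_N-1)_+$, so part (i) gives $\mathcal E_N\le s$. Hence $\limsup\mathcal E_N\le\Lambda_{\kappa,\rho}$.

For the converse, let $s>s'>\liminf\mathcal E_N$, and restrict $N$ to an infinite set on which $\mathcal E_N\le s'$. We must show that $\Lambda_{\kappa,\rho}\le s$. Only sources with $N\rank(\bB)$ columns and $N\rank(\bC)$ rows will be used. All implied constants are independent of $N$.

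\medskip\noindent\emph{Step 1: Random sources.}
Choose an invertible matrix $\bT=\diag(\bT_1,\bT_2)$, with blocks of sizes $n$ and $d$, such that $\bE_1:=\bT^\T\Sig\bT$ and $\bE_2:=\bT^\T\Gam\bT$ are coordinate projections. Their supports $J_1,J_2\subset[\nu]$ are disjoint and have sizes $m_1=\rank(\bB)$ and $m_2=\rank(\bC)$. Set
\[
\bE_0:=\bI-\bE_1-\bE_2,\qquad\bM:=\bT^\T(s\bI-\tA)\bT,\qquad\bM_N:=\bM\otimes\bI_N.
\]
We index the coordinates of $\R^\nu\otimes\R^N$ by pairs $(a,i)\in[\nu]\times[N]$, written $ai$. Let $\mathcal U\cong O(m_1N)\times O(m_2N)$ be the group of matrices that act orthogonally on each of the coordinate blocks $J_1\times[N]$ and $J_2\times[N]$ and fix the other coordinates. Let $\mu$ be its Haar probability measure.

For $\bU\in\mathcal U$, consider the columns of $((\bT^{-1})^\T\otimes\bI_N)\bU$. Those indexed by $J_1\times[N]$ lie in $\R^{nN}\oplus\{\bO\}$, and we take them as the columns of $\bB_N$. Those indexed by $J_2\times[N]$ give the rows of $\bC_N$ in the same way. These sources have the required Gram matrices, so some pair $(S,R)$ of sizes $k_N,r_N$ has residual at most $s'$. If $\bx$ is orthogonal to the columns of $\bU$ indexed by $S$ and $R$, then $(\bT\otimes\bI_N)\bx\in V_{S,R}$. By \eqref{var},
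\[
\bx^\T\bM_N\bx\ge2\gamma\|\bx\|^2,\qquad\text{where }2\gamma:=(s-s')\|\bT^{-1}\|_2^{-2}.
\]
There are at most $2^{\nu N}$ pairs $(S,R)$. Hence one fixed pair satisfies this inequality for all $\bU$ in a compact set $\mathcal G_0\subset\mathcal U$ with $\mu(\mathcal G_0)\ge2^{-\nu N}$. Let $\bV=\bV(\bU)$ be $\bU$ with the columns of this pair deleted. Then $\bV^\T\bM_N\bV\succeq2\gamma\bI$ on $\mathcal G_0$.

\medskip\noindent\emph{Step 2: Localization.}
On the open set where $\bV^\T\bM_N\bV\succ\bO$, define the smooth functions
\[
\bG:=\bV(\bV^\T\bM_N\bV)^{-1}\bV^\T,\qquad\bL:=\bI-\bG\bM_N.
\]
For a $\nu N\times\nu N$ matrix $\bY$, let $\widehat\bY\in\R^{\nu\times\nu}$ be its normalized partial trace, $\widehat\bY_{a,b}:=N^{-1}\sum_i\bY_{ai,bi}$. Then $\|\widehat\bY\|_{\rm F}\le N^{-1/2}\|\bY\|_{\rm F}$, $\widehat\bG\succeq\bO$ and $\widehat\bL=\bI-\widehat\bG\bM$.

On $\mathcal G_0$ the entries of $\widehat\bG$ are bounded by $1/\gamma$ in absolute value. Cover this range by $O(N^{\nu^2/2})$ closed cubes of side $N^{-1/2}$. The preimage $\mathcal G\subset\mathcal G_0$ of one of the cubes has $\mu(\mathcal G)\ge e^{-O(N)}$. Let $\bG^{(N)}$ be the value of $\widehat\bG$ at some point of $\mathcal G$, and put $\bL^{(N)}:=\bI-\bG^{(N)}\bM$.

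Let $t_0:=\gamma/(2\|\bM\|_2)$, and let $\Omega\subset\mathcal U$ be the set of points within Frobenius distance $t_0$ of $\mathcal G$. On $\Omega$ we have $\bV^\T\bM_N\bV\succeq\gamma\bI$, so $\|\bG\|_2$ and $\|\bL\|_2$ are $O(1)$. The resolvent identity gives $\|\bG(\bU)-\bG(\bU')\|_{\rm F}=O(\|\bU-\bU'\|_{\rm F})$ for $\bU,\bU'\in\Omega$. Comparing each point of $\Omega$ with a nearest point of $\mathcal G$, we obtain
\begin{equation}\label{const}
\widehat\bG=\bG^{(N)}+O(N^{-1/2}),\qquad\widehat\bL=\bL^{(N)}+O(N^{-1/2})\qquad\text{on }\Omega.
\end{equation}
Define the weight $\omega:=\psi^N$, where $\psi(\bU):=(1-\dist_{\rm F}(\bU,\mathcal G)/t_0)_+$. It is Lipschitz and supported in $\Omega$, and $Z:=\int\omega\,d\mu\ge\mu(\mathcal G)\ge e^{-O(N)}$. H\"older's inequality gives
\begin{equation}\label{holder}
\int\psi^{N-1}d\mu\le Z^{1-1/N}=O(Z).
\end{equation}

\noindent\emph{Step 3: Integration by parts.}
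Fix $j\in\{1,2\}$. For a skew-symmetric matrix $\bX$ supported on the block $J_j\times[N]$, write $D_\bX F(\bU):=\frac{d}{dt}F(e^{t\bX}\bU)|_{t=0}$. Since $D_\bX\bV=\bX\bV$, we have
\[
D_\bX\bG=\bX\bG-\bG\bX-\bG(\bM_N\bX-\bX\bM_N)\bG=\bL\bX\bG-\bG\bX\bL^\T.
\]
Fix $a,b\in[\nu]$ and $p,q\in J_j$, and let $\bX^{il}:=\be_{pi}\be_{ql}^\T-\be_{ql}\be_{pi}^\T$ for $i,l\in[N]$. Then
\[
D_{\bX^{il}}\bG_{ai,bl}=\bL_{ai,pi}\bG_{ql,bl}-\bG_{ai,pi}\bL_{bl,ql}-\bL_{ai,ql}\bG_{pi,bl}+\bG_{ai,ql}\bL_{bl,pi}.
\]
After summation over $i$ and $l$, each of the last two terms is the Frobenius inner product of two $N\times N$ matrices of bounded spectral norm. It is therefore $O(N)$. By \eqref{const} and the symmetry of $\bG$,
\begin{equation}\label{div}
\sum_{i,l}D_{\bX^{il}}\bG_{ai,bl}=N^2\big(\bL^{(N)}_{a,p}\bG^{(N)}_{b,q}-\bG^{(N)}_{a,p}\bL^{(N)}_{b,q}\big)+O(N^{3/2})\qquad\text{on }\Omega.
\end{equation}
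The function $\omega\bG_{ai,bl}$, extended by zero outside $\Omega$, is Lipschitz. By the invariance of $\mu$, its derivative $D_{\bX^{il}}$ has integral zero. The map $\bX\mapsto D_\bX\omega$ is linear at almost every point, so
\[
\int\omega\sum_{i,l}D_{\bX^{il}}\bG_{ai,bl}\,d\mu=-\int_\Omega D_{\bY}\,\omega\,d\mu,\qquad\text{where }\bY:=\sum_{i,l}\bG_{ai,bl}\bX^{il}.
\]
Here $\|\bY\|_{\rm F}=O(\sqrt N)$ and $|D_\bY\,\omega|\le(N/t_0)\psi^{N-1}\|\bY\|_{\rm F}$. By \eqref{holder} the right-hand side is $O(N^{3/2}Z)$. Dividing by $N^2Z$ and using \eqref{div}, we get
\begin{equation}\label{loop}
\bL^{(N)}_{a,p}\bG^{(N)}_{b,q}-\bG^{(N)}_{a,p}\bL^{(N)}_{b,q}=O(N^{-1/2})\qquad(a,b\in[\nu],\ p,q\in J_j).
\end{equation}

\noindent\emph{Step 4: The limit solves \eqref{cert}.}
Pass to a subsequence on which $\bG^{(N)}\to\bG^\infty\succeq\bO$. Put $\bL^\infty:=\bI-\bG^\infty\bM$ and $(\kappa_1,\kappa_2):=(\kappa,\rho)$. The projection $\bPi:=\bV\bV^\T$ commutes with each $\bE_j\otimes\bI_N$, and its range contains that of $\bE_0\otimes\bI_N$. On $\mathcal G$ we have
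\[
\bL\bPi=\bO,\qquad(\bI-\bPi)\bL=\bI-\bPi,\qquad\bG\succeq\bPi/\|\bM\|_2.
\]
The first two relations give $\bL(\bE_0\otimes\bI_N)=\bO$ and $\Tr[\bL(\bE_j\otimes\bI_N)]=\Tr[(\bI-\bPi)(\bE_j\otimes\bI_N)]$. The last trace is $k_N$ for $j=1$ and $r_N$ for $j=2$. In the limit,
\begin{equation}\label{lim}
\bL^\infty\bE_0=\bO,\qquad\Tr[\bL^\infty\bE_j]=\kappa_j,\qquad\Tr[\bG^\infty\bE_j]\ge\frac{m_j-\kappa_j}{\|\bM\|_2}\qquad(j=1,2).
\end{equation}
If $m_j>0$, then $\kappa_j<m_j$, so $\bG^\infty_{q,q}>0$ for some $q\in J_j$. Taking $b=q$ in \eqref{loop} gives $\bL^\infty\bE_j=y_j\bG^\infty\bE_j$ with $y_j:=\bL^\infty_{q,q}/\bG^\infty_{q,q}$. If $m_j=0$, the same identity holds with $y_j:=0$. By \eqref{lim}, $\Tr[y_j\bG^\infty\bE_j]=\kappa_j$ and $y_j\ge0$. Adding the identities for $\bE_0,\bE_1,\bE_2$, we find
\[
\bG^\infty(\bM+y_1\bE_1+y_2\bE_2)=\bI.
\]
So $\bG^\infty$ is positive definite, and its inverse is $\bT^\T\bH(s,y_1,y_2)\bT$. Hence $\bH(s,y_1,y_2)\succ\bO$, and the two traces in \eqref{cert} equal $\kappa$ and $\rho$. Therefore $\Lambda_{\kappa,\rho}\le s$.
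\end{proof}

\section{A Near-Optimal Algorithm for GCRSS: Proof of Theorem \ref{th2}}

The algorithm works in rounds. Each round finds weights for the columns and rows by convex optimization, and then converts the weights into subsets. The conversion uses the following lemma. Up to a constant factor, it also follows from spectral sparsification \cite{BSS,CNW}.

\begin{lemma}\label{css}
Given a matrix $\bX$, an integer $l\ge0$ and $\zeta>0$, one can find a set $J$ of at most $l$ columns with
\[
\|(\bI-\bX_{:,J}\bX_{:,J}^\dagger)\bX\|_2^2\le\frac{\|\bX\|_{\rm F}^2}{l+1}+\zeta,
\]
deterministically and in time polynomial in the dimensions and in $\log(2+\|\bX\|_2^2/\zeta)$.
\end{lemma}

\begin{proof}
If $l\ge\rank(\bX)$, take a basis among the columns. Otherwise \eqref{one} holds for $\bA=\bB=\bX$ with $y=1$, $x=\|\bX\|_{\rm F}^2/(l+1)$ and $\kappa=l+1$. Now apply Theorem \ref{th1}(i) and the algorithm of Theorem A.
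\end{proof}

Let $K:=\max\{k,r\}$. We now define the procedure $\textsc{Round}(S,R,f)$, where $f\in(0,1)$ is the fraction of the budget that it may spend. Let $\sigma:=\res(S,R)$. If $\sigma=0$, it returns $(S,R)$. Otherwise put
\[
k_0:=\lfloor f(k+1)\rfloor,\qquad r_0:=\lfloor f(r+1)\rfloor,\qquad\zeta:=\frac{\sigma}{4(K+1)},
\]
and let $\tA'$ be formed from $\bQ_S\bA\bP_R$ as $\tA$ is formed from $\bA$. For nonnegative vectors $\bw\in\R^{d_B}$ and $\bv\in\R^{n_C}$, define $\bX_\bw:=\bQ_S\overline\bB\diag(\bw)^{1/2}$, $\bY_\bv:=\bP_R\overline\bC^\T\diag(\bv)^{1/2}$ and
\[
\Psi(\bw,\bv):=\lambda_{\max}\big(\tA'-\diag(\bX_\bw\bX_\bw^\T,\bY_\bv\bY_\bv^\T)\big)+\max\Big\{\frac{\|\bw\|_1}{k_0+1},\frac{\|\bv\|_1}{r_0+1}\Big\}.
\]
The procedure minimizes $\Psi$ over the cube $[0,3\sigma(K+1)]^{d_B+n_C}$ up to an error $\zeta$. It applies Lemma \ref{css} to $(\bX_\bw,k_0,\zeta)$ and to $(\bY_\bv,r_0,\zeta)$, obtaining sets $S_0$ and $R_0$. It then returns $(S\cup S_0,R\cup R_0)$.

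\begin{algorithm}[ht]
\caption{Deterministic selection for the spectral norm case of GCRSS.}\label{alg}
\begin{algorithmic}[1]
\Require $\bA,\bB,\bC$; sizes $k,r$; error parameter $\eta$.
\State Run the algorithm of Theorem A and store its output.
\For{$L=1,\ldots,K+1$}
\State $(S,R)\gets(\emptyset,\emptyset)$.
\For{$t=1,\ldots,L$}
\State $(S,R)\gets\textsc{Round}(S,R,f_t)$, where $f_t=\frac1{2L}+\frac18(\frac34)^{L-t}$.
\EndFor
\State Enlarge $S$ and $R$ arbitrarily to sizes $k$ and $r$, and store the pair.
\EndFor
\State \Return a stored pair with the smallest residual.
\end{algorithmic}
\end{algorithm}

Since $\sum_tf_t<1$, the inner loop of Algorithm \ref{alg} selects fewer than $k+1$ columns and fewer than $r+1$ rows. The next lemma measures the progress made in one round.

\begin{lemma}\label{round}
Let $s_*:=\res(S_*,R_*)\le\sigma=\res(S,R)$. Suppose that $\theta\in[\frac1{K+1},1]$ satisfies
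\[
|S_*|\le\theta(k+1)\varphi_B(S\cup S_*)\quad\text{and}\quad|R_*|\le\theta(r+1)\varphi_C(R\cup R_*).
\]
Then the residual $\sigma'$ of the output of $\textsc{Round}(S,R,f)$ satisfies
\[
\sigma'\le\frac{\sigma+s_*}2+\frac{3\theta\sigma}f\qquad\text{and}\qquad\sigma'\le s_*+\Big(\frac32+\frac2f\Big)\sqrt\theta\,\sigma.
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma'>0$. Let $\bx=(\bx_B,\bx_C)$ be a unit vector in $V_{S\cup S_0,R\cup R_0}$. Then $\bx_B$ is orthogonal to the columns of $\bX_\bw$ indexed by $S_0$. Since $\|\bX_\bw\|_{\rm F}^2\le\|\bw\|_1$, Lemma \ref{css} gives
\[
\|\bX_\bw^\T\bx_B\|^2\le\Big(\frac{\|\bw\|_1}{k_0+1}+\zeta\Big)\|\bx_B\|^2,
\]
and likewise for $\bx_C$. Hence $\bx^\T\tA\bx=\bx^\T\tA'\bx\le\Psi(\bw,\bv)+\zeta$. By \eqref{var} and $2\zeta\le\theta\sigma/2$,
\begin{equation}\label{r1}
\sigma'\le\min\Psi+\theta\sigma/2,
\end{equation}
where the minimum is over the cube.

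Let $\bPi_B$ and $\bPi_C$ be the orthogonal projections onto $\Ran(\bQ_S\bB_{:,S_*})$ and $\Ran(\bP_R\bC_{R_*,:}^\T)$, and put $\bPi:=\diag(\bPi_B,\bPi_C)$. A vector $\bu\in\Ran(\bPi_B)$ lies in $\Ran(\bB_{:,S\cup S_*})$ and is orthogonal to the columns of $\bB_{:,S}$. Therefore
\[
\|(\bQ_S\overline\bB_{:,S_*})^\T\bu\|^2=\|\overline\bB_{:,S\cup S_*}^\T\bu\|^2\ge\varphi_B(S\cup S_*)\|\bu\|^2.
\]
For $0\le\tau\le3\sigma/\theta$, let $\bw_*$ equal $\tau/\varphi_B(S\cup S_*)$ on $S_*$ and zero elsewhere. Then $\bX_{\bw_*}\bX_{\bw_*}^\T\succeq\tau\bPi_B$ and $\|\bw_*\|_1\le\tau\theta(k+1)$. Define $\bv_*$ in the same way. The point $(\bw_*,\bv_*)$ lies in the cube, and $k_0+1\ge f(k+1)$ and $r_0+1\ge f(r+1)$. So \eqref{r1} gives
\begin{equation}\label{r2}
\sigma'\le\lambda_{\max}(\tA'-\tau\bPi)+\tau\theta/f+\theta\sigma/2.
\end{equation}

Write an arbitrary unit vector as $\bx=\bx_0+\bx_1$ with $\bx_1=\bPi\bx$. We have $(\bI-\bPi_B)\bQ_S=\bQ_{S\cup S_*}$ and $\bP_R(\bI-\bPi_C)=\bP_{R\cup R_*}$, so $\bx_0^\T\tA'\bx_0\le s_*\|\bx_0\|^2$. The matrix $\bW:=\sigma\bI-\tA'$ satisfies $\bO\preceq\bW\preceq2\sigma\bI$. It follows that
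\[
(\sigma-s_*)\|\bx_0\|^2\le\bx_0^\T\bW\bx_0\le2\bx^\T\bW\bx+2\bx_1^\T\bW\bx_1\le2\bx^\T\bW\bx+4\sigma\|\bx_1\|^2.
\]
Thus $\bW+\frac52\sigma\bPi\succeq\frac12(\sigma-s_*)\bI$, that is, $\lambda_{\max}(\tA'-\frac52\sigma\bPi)\le\frac12(\sigma+s_*)$. Taking $\tau=\frac52\sigma$ in \eqref{r2} proves the first bound. We also have
\[
\bx^\T\tA'\bx\le s_*\|\bx_0\|^2+2\sigma\|\bx_0\|\|\bx_1\|+\sigma\|\bx_1\|^2\le(s_*+\sqrt\theta\,\sigma)\|\bx_0\|^2+\frac{2\sigma}{\sqrt\theta}\|\bx_1\|^2.
\]
Taking $\tau=2\sigma/\sqrt\theta$ in \eqref{r2} proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Line 1 of the algorithm gives \eqref{keep}. Since $(S_*,R_*)\ne(\emptyset,\emptyset)$ and $\varphi_B,\varphi_C\le1$, both $h$ and $h_0$ are at least $1/(K+1)$. Also $s_*:=\res(S_*,R_*)\le\|\bA\|_2$.

The bound \eqref{add} is trivial if $h_0>1$. Otherwise consider the run with $L=1$, in which $f_1=5/8$. The second bound of Lemma \ref{round}, with $S=R=\emptyset$ and $\theta=h_0$, gives \eqref{add}.

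The bound \eqref{rel} is trivial if $h>1/36$, because then $2e^{-1/(90h)}>1$. Otherwise $|S_*|\le k$ and $|R_*|\le r$. Hence $|S\cup S_*|\le2k$ and $|R\cup R_*|\le2r$ in every round, and we may take $\theta=h$ in Lemma \ref{round}. Consider the run with $L=\lfloor1/(36h)\rfloor\in[K+1]$. Let $\sigma_t$ be the residual after $t$ rounds, and put $g_t:=(\sigma_t-s_*)_+$. The definition of $f_t$ gives
\[
\frac{3h}{f_t}\le6hL\le\frac16\qquad\text{and}\qquad\frac{3h}{f_t}\le24h\Big(\frac43\Big)^{L-t}.
\]
If $g_{t-1}=0$, then $g_t=0$. If not, the first bound of Lemma \ref{round} applies. In both cases
\[
g_t\le\frac{g_{t-1}}2+\frac{3h}{f_t}(g_{t-1}+s_*)\le\frac23g_{t-1}+24h\Big(\frac43\Big)^{L-t}s_*.
\]
Therefore
\[
g_L\le\Big(\frac23\Big)^L\|\bA\|_2+24hs_*\sum_{j\ge0}\Big(\frac89\Big)^j=\Big(\frac23\Big)^L\|\bA\|_2+216hs_*.
\]
Since $\log(3/2)>36/90$, we have $(2/3)^L\le\frac32e^{-1/(90h)}$. This proves \eqref{rel}.

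It remains to bound the running time. There are at most $(K+1)^2$ rounds. Put $D=d_B+n_C$. The function $\Psi$ is convex, because the matrix in its definition is affine in $(\bw,\bv)$. A top eigenvector of that matrix gives a subgradient of Euclidean norm at most $2\sqrt D$. The cube has diameter $3\sigma(K+1)\sqrt D$. The projected subgradient method therefore reaches accuracy $\zeta$ in $O(D^2(K+1)^4)$ iterations. Finally, $\|\bX_\bw\|_2^2/\zeta$ and $\|\bY_\bv\|_2^2/\zeta$ are at most $12D(K+1)^2$, so the calls to Lemma \ref{css} take polynomial time.
\end{proof}

\section{Sharp Reconstruction Bound for GCSS: Proof of Theorem \ref{th3}}

By Theorem \ref{th1}(i) and Lemma \ref{basic}(ii), the upper bounds follow once we find solutions of \eqref{one} with $\kappa=k+1$.

\begin{proof}[Proof of Theorem \ref{th3}(i)]
Let $\bW:=\lambda(\bB\bB^\T+\lambda\bI)^{-1}$ and $a:=\|\bA^\T\bW\bA\|_2$. Take $x$ larger than the right-hand side of \eqref{ridge}, so that $x>a$, and take $y=x/\lambda$. Then $\bK=x\bW^{-1}-\bA\bA^\T\succ\bO$. The Woodbury identity gives
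\[
x\bK^{-1}=\bW+\bW\bA(x\bI-\bA^\T\bW\bA)^{-1}\bA^\T\bW\preceq\bW+\frac{\bW\bA\bA^\T\bW}{x-a}.
\]
Hence $\Tr[y\bB\bB^\T\bK^{-1}]\le d_\lambda+\|\bB^\T\bW\bA\|_{\rm F}^2/(\lambda(x-a))\le k+1$.
\end{proof}

For part (ii) we first relate $\delta_k$ to an effective dimension.

\begin{lemma}\label{eff}
There is $\theta>0$ such that $\delta_k=\frac1{1+\theta b_m}$ and $\sum_{i=1}^m\frac{\theta b_i}{1+\theta b_i}<k+1$.
\end{lemma}

\begin{proof}
Write $e_j=e_j(b_1,\ldots,b_{m-1})$, and let $\theta:=e_{k-1}/e_k$. The first identity follows from $\delta_k=e_k/(e_k+b_me_{k-1})$. Consider $\prod_{i<m}(t+b_i)=\sum_jc_jt^j$ and $t_0=1/\theta$. We have $c_{m-k-1}=e_k=t_0c_{m-k}$, so the conclusion of Lemma \ref{barrier}(ii) fails at the index $m-k$. Its hypothesis must fail too, which means that $\sum_{i<m}1/(1+\theta b_i)>m-k-1$. Equivalently, $\sum_{i<m}\theta b_i/(1+\theta b_i)<k$. The term $i=m$ adds less than $1$.
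\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}(ii)]
As in \cite{CXX}, put $\bA_0=\bB\bB^\dagger\bA$ and note that
\[
\bA^\T\bQ_S\bA=\bA^\T(\bI-\bB\bB^\dagger)\bA+\bA_0^\T\bQ_S\bA_0.
\]
So we may assume that $\bA=\bA_0$ and $\|\bA\|_2=1$. Then $\bM:=\bU^\T\bA\bA^\T\bU$ satisfies $\bO\preceq\bM\preceq\bI_m$ and $\bM_{ii}\le\alpha$. Fix $z>1$, and put $\gamma:=\alpha z/(z-1+\alpha)\in(0,z)$. The convexity of $t\mapsto1/(z-t)$ on $[0,1]$ gives
\begin{equation}\label{chord}
((z\bI-\bM)^{-1})_{ii}\le\frac\alpha{z-1}+\frac{1-\alpha}z=\frac1{z-\gamma}.
\end{equation}
Write $\delta=\delta_k$, take $\theta$ from Lemma \ref{eff}, and set
\[
x:=\gamma+\delta(z-\gamma),\qquad y:=\theta(x-\gamma),\qquad z_i:=x+yb_i=\gamma+(x-\gamma)(1+\theta b_i).
\]
Then $z_i\ge z_m=z$. Hence $\bZ:=\diag(z_1,\ldots,z_m)$ satisfies $\bZ-\bM\succeq z\bI-\bM+(z_i-z)\be_i\be_i^\T\succ\bO$ for each $i$. By the Sherman--Morrison formula and \eqref{chord}, $((\bZ-\bM)^{-1})_{ii}\le1/(z_i-\gamma)$. The matrix $\bK$ in \eqref{one} acts as $\bZ-\bM$ on $\Ran(\bU)$ and as $x\bI$ on the orthogonal complement. So $\bK\succ\bO$, and
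\[
\Tr[y\bB\bB^\T\bK^{-1}]\le\sum_{i=1}^m\frac{yb_i}{z_i-\gamma}=\sum_{i=1}^m\frac{\theta b_i}{1+\theta b_i}<k+1.
\]
In terms of $w:=z-1+\alpha$, which ranges over $(\alpha,\infty)$, we have
\begin{equation}\label{xw}
x=\alpha(1-\delta)+\delta(1-\alpha)+\delta w+\frac{\alpha(1-\alpha)(1-\delta)}w.
\end{equation}
The minimizer over $w>0$ is $\sqrt{\alpha(1-\alpha)(1-\delta)/\delta}$, which is at least $\alpha$ because $\alpha+\delta\le1$. Hence the infimum of $x$ is $\varepsilon_\alpha(1-\delta)$, and \eqref{gcss} follows.

For optimality, let $\alpha\in(0,1)$ be rational and let $0<\delta<1-\alpha$. Take $\bB=\bI_n$ and $\kappa=(1-\delta)n$, and let $\bA$ be an orthogonal projection of rank $\alpha n$ with constant diagonal. Such a projection exists by the Schur--Horn theorem. With $z=x+y$, equality holds in \eqref{chord}, and \eqref{one} says exactly that $z>1$ and $x\ge\gamma+\delta(z-\gamma)$. By \eqref{xw}, $\Lambda_{\kappa,0}^2=\varepsilon_\alpha(1-\delta)$. The instances of Theorem \ref{th1}(ii) have $\bB_N\bB_N^\T=\bI$. With the choice $\bU=\bI$, their parameters are $\alpha$ and $1-\lfloor\kappa N\rfloor/(nN)\to\delta$. So the factor in \eqref{gcss} is attained in the limit on a dense set of parameters.
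\end{proof}

\section{Submatrix with Small Spectral Norm: Proof of Theorem \ref{th4}}\label{sec:sub}

\begin{lemma}\label{ident}
Let $\|\bA\|_2\le1$ and $f=\|\bA\|_{\rm F}^2>0$. For $0\le a\le n$ and $0\le b\le d$,
\[
\Lambda_{n-a,d-b}(\bA,\bI_n,\bI_d)^2\le\inf_{t>0}\frac{(a+t)(b+t)(f+t)}{t\,(n+t)(d+t)}.
\]
Equality holds if all singular values of $\bA$ are $0$ or $1$.
\end{lemma}

\begin{proof}
Put $u=s+y$ and $v=s+z$, and let $\sigma_i$ be the singular values of $\bA$. We have $\bH\succ\bO$ if and only if $uv>\|\bA\|_2^2$. In that case, taking Schur complements gives
\begin{equation}\label{tr}
\Tr[y\Sig\bH^{-1}]=\Big(1-\frac su\Big)(n+\tau),\quad\Tr[z\Gam\bH^{-1}]=\Big(1-\frac sv\Big)(d+\tau),\quad\tau:=\sum_i\frac{\sigma_i^2}{uv-\sigma_i^2}.
\end{equation}
Given $t>0$, let $s^2$ be the quotient in the statement. Take $u=s(n+t)/(a+t)\ge s$ and $v=s(d+t)/(b+t)\ge s$. Then $uv=1+f/t>1$ and $\tau\le f/(uv-1)=t$. So the traces in \eqref{tr} are at most $n-a$ and $d-b$.

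Now suppose that all $\sigma_i\in\{0,1\}$ and that \eqref{cert} holds with $\kappa=n-a$ and $\rho=d-b$. Then $uv=(f+\tau)/\tau$, and \eqref{tr} gives $s/u\ge(a+\tau)/(n+\tau)$ and $s/v\ge(b+\tau)/(d+\tau)$. Multiplying these relations shows that $s^2$ is at least the quotient at $t=\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
After transposing $\bA$ if necessary, we may assume that $k\le r$. Apply Theorem \ref{th1}(i) with identity sources and sizes $n-k$ and $d-r$. Then apply Lemma \ref{ident} with $a=k-1$ and $b=\min\{r+1,d\}$. This gives \eqref{sub}, because
\[
(a+t)(b+t)\le(k-1+t)(r+1+t)\le(k+t)(r+t).
\]

For the converse, let $\bA$ have $f$ singular values equal to $1$ and the others equal to $0$. Apply Theorem \ref{th1}(ii) with $\kappa=n-k$ and $\rho=d-r$, and with square sources $\bB_N,\bC_N$. These sources are orthogonal matrices. The residuals are therefore the norms of the $kN\times rN$ submatrices of $\bB_N^\T(\bA\otimes\bI_N)\bC_N^\T$. The equality case of Lemma \ref{ident} completes the proof.
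\end{proof}

We finally verify Remark \ref{compare}. With $u^2=1+f/t$, our bound on the norm becomes
\[
\inf_{u>1}\Big(u-(1-p)\frac{u(u^2-1)}{u^2-1+\beta}\Big).
\]
The bound of \cite{CXX} is the value of $u-(1-p)\frac{(u-1)(u+\beta)}{u+\beta-1}$ at $u=1-\beta+\sqrt{\beta(1-p)/p}$, and this point exceeds $1$ when $p<1/(1+\beta)$. The comparison follows from the identity
\[
\frac{u(u^2-1)}{u^2-1+\beta}-\frac{(u-1)(u+\beta)}{u+\beta-1}=\frac{(u-1)\beta(1-\beta)}{(u^2-1+\beta)(u+\beta-1)}.
\]
Moreover, the quotient in \eqref{sub} is $1+(k+r+f-n-d)/t+O(t^{-2})$ as $t\to\infty$. Its infimum is therefore below $1$ when $2p+\beta<2$.

\appendix
\section{Appendix: Proof of the Claims in Remark \ref{example}}\label{app}

The algorithm of \cite{CXX} builds $S$ first and $R$ afterwards, one index at a time. For identity sources, it adds the index that minimizes the largest root of the characteristic polynomial averaged over uniformly random completions of the two sets. This root starts at $\maxroot P_{k,k}$ and never increases \cite[Lemma 4.1]{CXX}.

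For sets $S,R$ of size $k$, let $\xi$ and $\chi$ be the indicators of $0\notin S$ and $0\notin R$, and put $a:=(m-k+1)/m$. Apart from $m-1$ zeros, the squared singular values of the residual are
\[
\mu_1=\chi\Big(a-\frac\xi m\Big)\quad\text{and}\quad\mu_2=\frac\xi4\Big(a-\frac\chi m\Big).
\]
While $S$ is being built, $\chi$ is independent of $\xi$ and has mean $q:=1-k/(m+1)\ge1/2$. Let $g_\xi(x):=\mathbb E_\chi[(x-\mu_1)(x-\mu_2)]$. Then $g_0(x)=x(x-qa)$, and
\[
g_1(qa)=\frac qm\Big(qa-\frac a4+\frac q{4m}\Big)-\frac{q(1-q)}{4m}\Big(a-\frac1m\Big)\ge\frac{qa(5q-2)}{4m}>0.
\]
Both $g_0'(qa)$ and $g_1'(qa)$ are positive.

Suppose that $0$ has not yet been put in $S$. Choosing $0$ gives the polynomial $g_0$, whose largest root is $qa$. Choosing any other index gives a convex combination of $g_0$ and $g_1$ with positive weight on $g_1$, whose largest root is smaller than $qa$. Hence $0$ is never put in $S$. The output has $\xi=1$, and its squared residual is at least $\mu_2\ge(m-k)/(4m)\ge1/8$. Since the root never increases, also $\maxroot P_{k,k}\ge1/8$.

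\end{document}
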